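# Upper expectation regression when only the extremal distribution persists

Claude

*Autonomous unpublished manuscript*

## Abstract

In upper expectation regression each error follows an unobserved member of a class of distributions. The parameters are the slope and the largest error mean $\overline\mu$. Lin, Dong, Song and Zhu obtained normal limits for a finite class whose extremal observations can be recognized by their size. We allow infinite classes with overlapping supports, and the non-extremal members may alternate arbitrarily.

The slope is estimated at the full rate $\sqrt N$ for every arrangement of the distributions. Under a gap between $\overline\mu$ and the other means, an estimator of $\overline\mu$ has the oracle normal limit if the $\widetilde n$ extremal observations form $o(\sqrt{\widetilde n})$ runs and are not too few. This order is sharp. If they make up a fixed share of the sample and all their runs have length at least $m\gtrsim\log N$, the minimax rate is $N^{-1/2}+\min\{(Nm)^{-1/4},m^{-1}\}$. If there is no gap, and extremal runs of length at least $m$ are only known to cover $M\le N/2$ observations, the minimax rate is
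$$\min\Big\{1,\ \frac{\log(N/M)}{m}+\frac{\log^2(N/M)}{m^{1/2}\log^{3/2}(N/m)}\Big\}.$$
It is attained without knowledge of $m$ or $M$.

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_N,Y_N)$ be independent observations from
$$Y_i=\beta^TX_i+\varepsilon_i,\qquad \varepsilon_i\sim f_i\in\mathscr F, \tag{1.1}$$
where neither the class $\mathscr F$ nor the labels $f_i$ are known. The largest mean response at a covariate value $x$ is $\beta^Tx+\overline\mu$, with
$$\overline\mu=\sup_{f\in\mathscr F}E_f[\varepsilon].$$

Lin, Dong, Song and Zhu (2014) estimate $\beta$ and $\overline\mu$ in two steps when $\mathscr F$ is finite. Write $\Sigma=\operatorname{Cov}(X)$ and $\sigma_*^2=\sup_fE_f[(\varepsilon-\overline\mu)^2]$. Their Theorems 3.1 and 3.2 state normal approximations for the two estimators, with variances
$$\frac{\sigma_*^2}{n_*}\Sigma^{-1}\qquad\text{and}\qquad\frac{\widetilde\sigma^2+\sigma_*^2E[X]^T\Sigma^{-1}E[X]}{\widetilde n}. \tag{1.2}$$
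Here $n_*$ counts the observations from the member attaining $\sigma_*^2$, $\widetilde n$ counts those with error mean $\overline\mu$, and $\widetilde\sigma^2$ is the error variance of the latter. Two questions remain.

*1) Overlap.* Their conditions C4 and C6 require the relevant observations to fill the top of the ordered residuals, apart from a negligible fraction. This excludes, for example, fixed normal distributions that each supply a positive share of the data. When does a normal limit hold for overlapping members?

*2) Attainable accuracy.* When no such limit is available, how well can $\overline\mu$ be estimated?

Other work uses the order of the observations. Lin, Shi, Wang and Yang (2016) obtain normal limits for data made of $k$ homogeneous samples. Jin and Peng (2016) estimate an upper mean by the largest block mean, and Fang, Peng, Shao and Song (2019) give error bounds for this estimator. Yang and Yao (2023) and Li and Yang (2026a) prove consistency of moving-block versions in (1.1), with normal errors arranged in homogeneous groups. The latter paper takes the block length much larger than $\log N$, as does its extension to generalized linear models (Li and Yang, 2026b). We know of no optimal rates in this literature.

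The closest minimax result is that of Carpentier, Delattre, Roquain and Verzelen (2021). They observe $n$ normal variables with known variance, of which a proportion $q\le1/2$ share the extreme mean, and find the rate $\log^2(1/q)/\log^{3/2}n$.

In this paper only the observations with mean $\overline\mu$ are asked to occur in runs, and only two moments are assumed. Theorem 3.1 improves the first variance in (1.2) with no separation or run condition. Theorem 3.2 answers the first question with a sharp condition on the number of extremal runs. Theorems 3.3 and 4.1 answer the second, with and without a gap in the means.

Section 2 gives the model and explains why some information about the labels is necessary. Section 3 develops the two-step procedure. Section 4 removes the gap condition. All proofs are in the Appendix.

## 2 Distribution uncertainty and motivation

### 2.1 Definition of the model

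The labels are nonrandom. Both they and $\mathscr F$ may change with $N$. Random labels independent of the covariates are handled by conditioning. We assume the following throughout.

- *C1.* The errors are independent. The $X_i\in\mathbb R^p$ are i.i.d. and independent of the errors, and have a fixed law with finite positive definite covariance $\Sigma$.
- *C2.* Every $f\in\mathscr F$ has mean in $[-1,1]$ and variance at most $1$.

Any other known bounds reduce to *C2* by a change of scale. Put $\theta_i=E[\varepsilon_i]$.

**Definition 2.1.** An index $i$ is *extremal* if $\theta_i=\overline\mu$. An *extremal run* is a maximal interval of extremal indices. We write $\widetilde n$ for the number of extremal indices and $S$ for the number of extremal runs.

A sequence is *asymptotically* $N(0,V_N)$ if $V_N$ is bounded and the sequence converges in law to $N(0,V)$ along every subsequence on which $V_N\to V$.

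We call $\rho$ the *minimax rate* over a family of models if the following hold for all large $N$.

- For each $\alpha\in(0,1)$, some estimator satisfies $P(|\widehat\mu-\overline\mu|>C_\alpha\rho)\le\alpha$ throughout the family.
- Every estimator satisfies $P(|\widehat\mu-\overline\mu|\ge c\rho)\ge1/3$ for some member of the family.

Neither the positive constants nor the meaning of "large $N$" may depend on the run parameters $m$ and $M$ introduced below.

### 2.2 Motivation for estimating $\beta$ and $\overline\mu$

Every observation carries information about $\beta$, because centered covariates are uncorrelated with any function of the errors. The situation for $\overline\mu$ is different.

*Example.* For $|\theta|\le1/2$, let $F_\theta$ give mass $1/2+\theta$ to the point $1/2$ and the remaining mass to $-1/2$. Its mean is $\theta$. For $0\le\tau\le1/2$, the class
$$\mathscr F_\tau=\{F_\tau,F_{-1/2}\} \tag{2.1}$$
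has upper expectation $\tau$. Every $F_\theta$ with $\theta\le\tau$ is a mixture of its two members. Hence independent random labels from $\mathscr F_\tau$ can produce i.i.d. $F_0$ errors, whatever the value of $\tau$. $\Box$

Some restriction on the labels is therefore needed. In the example, isolated low observations hide among the extremal ones. Long extremal runs limit how often this can happen, and the results below measure what is gained.

All our lower bounds use only the two-member classes (2.1). They also hold for smooth error densities, since adding independent $N(0,1/2)$ noise preserves *C2* and cannot increase total variation distances.

## 3 Methodology and theoretical properties

### 3.1 First-step estimation of $\beta$

We apply one-step adaptive estimation (Bickel, 1982) with a series estimate of the score (Newey, 1988), fitting a separate score in each group of neighboring observations.

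Fix compactly supported $C^2$ functions $\phi_1,\phi_2,\dots$ with $|\phi_j|,|\phi_j'|,|\phi_j''|\le1$, whose span is dense in $C_c^1(\mathbb R)$ for the norm $\|\psi\|_\infty+\|\psi'\|_\infty$. Choose integers $g\to\infty$ with $g/N\to0$. Put $d=\lceil\log g\rceil$ and $\phi=(\phi_1,\dots,\phi_d)^T$. For a distribution $f$ define
$$b(f)=E_f[\phi'],\qquad\Gamma(f)=\operatorname{Cov}_f(\phi),\qquad a(f)=\{\Gamma(f)+d^{-1}\mathrm{Id}\}^{-1}b(f).$$

Let $\widetilde\beta$ be the least squares slope, fitted with an intercept, and let $e_i=Y_i-\widetilde\beta^TX_i$. Cut the sample into consecutive groups $B$ of size $g$, ignoring the remainder. Let $\widehat a_B$ be the value of $a(\cdot)$ at the empirical law of $\{e_i:i\in B\}$. Put $W_i=X_i1\{|X_i|\le d\}$, with group means $\overline W_B$. The estimator is
$$\widehat\beta=\widetilde\beta+\widehat H^{-1}\sum_B\sum_{i\in B}(W_i-\overline W_B)\,\widehat a_B^T\phi(e_i), \tag{3.1}$$
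where
$$\widehat H=\sum_B\sum_{i\in B}(W_i-\overline W_B)X_i^T\,\widehat a_B^T\phi'(e_i).$$
Here and below, an estimator is set to zero when its formula is undefined. Let $f_B=g^{-1}\sum_{i\in B}f_i$, and let $I(f)$ denote Fisher information for location.

**Theorem 3.1.** *Assume C1 and C2. For every sequence of labels, $\sqrt N(\widehat\beta-\beta)$ is asymptotically $N(0,v_N\Sigma^{-1})$, where $v_N\le\sigma_*^2+o(1)$.*

*If $\mathscr F$ is a fixed finite class whose members have finite Fisher information, then $1/v_N$ is the average of the $I(f_B)$, up to $o(1)$. If in addition the label changes $o(N/g)$ times, then*
$$1/v_N=N^{-1}\sum_{i=1}^NI(f_i)+o(1).$$

Compared with (1.2), $N$ replaces $n_*$ and the constant is no larger. By convexity of $I$, the information in the second statement is at least that of the pooled error law. The last statement gives the Cramér–Rao bound for a statistician who knows every $f_i$ up to a common shift.

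### 3.2 Second-step estimator of $\overline\mu$

This subsection uses one more condition.

- *C3.* For a known constant $\gamma\in(0,1/2]$, each non-extremal index has $\theta_i\le\overline\mu-\gamma$.

Every fixed finite class has such a gap. The condition concerns only the means, so the supports may coincide.

Put $u=\gamma/10$, $K=6/u$ and $R=\lceil8K^2u^{-2}\log N\rceil$. Following Le Cam's discretization device, round $\widehat\beta$ to a nearest point $\check\beta$ of $N^{-1/2}\mathbb Z^p$. Let $z_i$ be $Y_i-\check\beta^TX_i$ clipped to $[-K,K]$. Take the largest mean of $R$ consecutive $z_i$, subtract $5u$, and round to a nearest multiple of $u$. Call the result $t$.

For a tuning parameter $1\le A\le\log N$, select observations by a cumulative sum rule in the manner of Page (1954):
$$w_i=1\Big\{i>R,\ \min_{1\le r\le R}\sum_{l=1}^r(z_{i-l}-t)\ge-A\Big\},\qquad
\widehat\mu_1=\frac{\sum_iw_i(Y_i-\widehat\beta^TX_i)}{\sum_iw_i}. \tag{3.2}$$
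An observation is thus judged by its predecessors and not by its own size. Let $\widetilde\varepsilon$ be the average of the extremal errors, and $\widetilde\sigma^2$ the average of their variances.

**Theorem 3.2.** *Assume C1–C3, and let the squares of the extremal errors be uniformly integrable.*

*(i) If $S=o(\sqrt{\widetilde n})$ and $S\log N=o(\widetilde n)$, choose $A\to\infty$ with $SA=o(\sqrt{\widetilde n})$. Then*
$$\widehat\mu_1=\widetilde\varepsilon-E[X]^T(\widehat\beta-\beta)+o_p(\widetilde n^{-1/2}). \tag{3.3}$$
*The two estimators are jointly asymptotically normal, and $\sqrt{\widetilde n}(\widehat\mu_1-\overline\mu)$ is asymptotically*
$$N\Big(0,\ \widetilde\sigma^2+\frac{\widetilde n}{N}\,v_NE[X]^T\Sigma^{-1}E[X]\Big). \tag{3.4}$$

*(ii) Fix any $a>0$. No estimator makes $\sqrt{\widetilde n}(\widehat\mu-\overline\mu)$ asymptotically centered normal along all such sequences of models with $\widetilde n\ge N/2$ and $S\le a\sqrt{\widetilde n}$.*

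By (3.3), $\widehat\mu_1$ is equivalent to the oracle that averages the residuals of exactly the extremal observations. In (3.4), $(\widetilde n/N)v_N$ takes the place of $\sigma_*^2$ in (1.2).

The same gain holds for every arrangement of the labels when the supports are separated. Suppose extremal errors exceed $c+\eta$ and all others lie below $c-\eta$, with $c$ known and $\eta>0$ fixed. Since $\max_i|X_i|=o_p(\sqrt N)$, the weights $1\{Y_i-\widehat\beta^TX_i>c\}$ select exactly the extremal indices with probability tending to one. So (3.3) and (3.4) hold for these weights.

We next allow many more runs. Suppose every extremal run has length at least $m$. The bias of $\widehat\mu_1$ can be of order $1/m$, but a quadratic correction does better for small $m$. It is related to the use of a minimal segment length in variance estimation by Hao, Niu and Xiao (2021).

Put $h=\lfloor m/9\rfloor$ and cut the sample into disjoint triples of consecutive blocks of length $h$. Select a triple if the mean of the $z_i$ over its middle block exceeds $t$. For a selected triple $j$, let $Z_j$ and $Z_j'$ be the means of $Y_i-\check\beta^TX_i$ over its two outer blocks. With averages taken over the selected triples, define
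$$\overline Z=\operatorname{ave}\frac{Z_j+Z_j'}2,\qquad
\widehat\mu_2=\overline Z+\big(\overline Z^2-\operatorname{ave}Z_jZ_j'\big)_+^{1/2}. \tag{3.5}$$
When $\operatorname{ave}(x-Z_j)(x-Z_j')$ has real roots, $\widehat\mu_2$ is the larger one. The construction works because an extremal run that meets the middle block must cover one of the outer blocks.

**Theorem 3.3.** *Fix $q_0\in(0,1)$ and let $9R\le m\le N$. Consider all models satisfying C1–C3 in which $\widetilde n\ge q_0N$ and every extremal run has length at least $m$. The minimax rate is*
$$\begin{cases}(Nm)^{-1/4},&m\le N^{1/3},\\ m^{-1},&N^{1/3}<m\le N^{1/2},\\ N^{-1/2},&m>N^{1/2}.\end{cases}$$
*It is attained by $\widehat\mu_2$ in the first case. In the other two it is attained by $\widehat\mu_1$, with $A$ a large constant depending on $\alpha$.*

### 3.3 A summary of the algorithm

*Step 1. Slope.* Fit least squares with an intercept and apply the update (3.1).

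*Step 2. Threshold.* Compute $\check\beta$, the clipped residuals $z_i$ and the level $t$.

*Step 3. Upper expectation.* Use (3.5) if the extremal runs are only known to have length at least some $m\le N^{1/3}$. Use (3.2) if they are longer, or few in number.

## 4 Extension and discussion

We now drop *C3* and allow short extremal runs. The only information retained is the following, for some integers $1\le m\le M\le N/2$.

- *C4.* At least $M$ indices lie in extremal runs of length at least $m$.

The other means may be arbitrarily close to $\overline\mu$ and may change at every step. Selecting the extremal observations is then no longer possible, and we use a different idea.

Estimate the slope by least squares, with an intercept, from the odd-numbered observations. Let $x_1,\dots,x_{N'}$, with $N'=\lfloor N/2\rfloor$, be the even-numbered responses minus the fitted slope term. For each $h\in\{1,2,4,\dots\}$ with $h\le N'$, cut them into $n_h=\lfloor N'/h\rfloor$ consecutive blocks $B_j$ of length $h$. Define
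$$\widehat P_h(s)=\frac1{n_h}\sum_{j=1}^{n_h}\prod_{i\in B_j}(s+x_i),\qquad s\in\mathbb C.$$
The expectation of this polynomial depends only on the means of the $x_i$. If a number $t$ is at least as large as all these means, then $E\widehat P_h(s)/(s+t)^h$ is bounded by one on a half-plane. A value of $t$ that is too small is exposed most clearly at small real $s$, but the noise is large there. We therefore check boundedness through the values far from the real axis, where the noise is small. Analytic continuation was used in a similar way for population recovery by Polyanskiy, Suresh and Wu (2017) and by De, O'Donnell and Servedio (2017).

Let $\mathscr H$ be the set of functions that are continuous on $\operatorname{Re}s\ge3$, analytic in the interior, and bounded by one in modulus. Put
$$y_h=\Big(\frac{8h}{\log(2n_h)}\Big)^{1/2},\qquad
\|G\|_h^2=\int_{|y|\ge y_h}|G(3+\mathrm iy)|^2\,\frac{y_h}{2y^2}\,dy.$$
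The weight in this integral is a probability density. The next lemma is a form of the classical two-constants theorem.

**Lemma 4.1.** *If $G\in\mathscr H$, $\|G\|_h\le1/2$ and $0<x\le y_h$, then $|G(3+x)|\le(2\|G\|_h)^{x/(2y_h)}$.*

Very rare extremal runs are handled by medians of means (Nemirovsky and Yudin, 1983). Fix $\alpha\in(0,1)$ and put $k_h=\lceil8\log(16n_h^2/\alpha)\rceil$. If $h\ge k_h$, take $k_h$ disjoint sub-blocks of length $\lfloor h/k_h\rfloor$ in $B_j$, and let $\operatorname{med}_{h,j}$ be the median of their means.

Say that $t\in[-2,2]$ is *accepted* if, for every $h$,
$$\inf_{G\in\mathscr H}\Big\|\frac{\widehat P_h(s)}{(s+t)^h}-G\Big\|_h<8\alpha^{-1/2}n_h^{-1/4}, \tag{4.1}$$
and, whenever $h\ge k_h$,
$$t\ge\max_j\operatorname{med}_{h,j}-4(k_h/h)^{1/2}. \tag{4.2}$$
Let $\widehat\mu_3$ be the infimum of the accepted rational numbers, or $2$ if there are none.

**Theorem 4.1.** *Put $\ell=\log(N/M)$ and $\Lambda=\log(N/m)$. Over all models satisfying C1, C2 and C4, the minimax rate is*
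$$\rho=\min\Big\{1,\ \frac\ell m+\frac{\ell^2}{m^{1/2}\Lambda^{3/2}}\Big\}. \tag{4.3}$$
*It is attained by $\widehat\mu_3$, which does not depend on $m$ or $M$. The lower bound already holds for classes with two members whose means differ by at least $1/2$.*

Since $\ell\le\Lambda$, the rate tends to zero exactly when $m/\ell\to\infty$. If $M$ is proportional to $N$, it suffices that $m\to\infty$, however slowly.

For comparison, the largest mean over windows of length $m$ overshoots by the order $(\Lambda/m)^{1/2}$ even for i.i.d. normal errors. When $M$ is proportional to $N$ and $m\ge\Lambda^3$, the rate (4.3) is smaller by a factor of order $\Lambda^2$.

The second term of (4.3) is what the result of Carpentier et al. (2021) gives for $N/m$ known groups of normal errors with known variance. Theorem 4.1 shows that unknown boundaries, unknown error laws with only two moments, and arbitrary switching elsewhere together cost exactly the additional term $\ell/m$.

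The run conditions are an alternative to the separation assumed by Lin et al. (2014), and do not follow from it. We have not determined the rate in Theorem 3.3 for $m<9R$. Condition (4.1) is a convex approximation problem whose numerical solution we have not studied, and no simulations are reported.

## 5 Appendix: Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line.

*Proof of Theorem 3.1.* Ignoring $o(N)$ observations does not affect the statements, so assume that $g$ divides $N$. Put $a_B=a(f_B)$ and
$$D_N=\operatorname{ave}_Ba_B^Tb(f_B),\qquad V_N=\operatorname{ave}_Ba_B^T\Gamma(f_B)a_B\le D_N,\qquad v_N=V_N/D_N^2.$$

*The variance.* The function
$$J_d(f)=a(f)^Tb(f)=\max_a\{2a^Tb(f)-a^T\Gamma(f)a-|a|^2/d\}$$
is weakly continuous in $f$. As $d\to\infty$ it increases to $\sup_{\psi\in C_c^1}\{2E_f\psi'-\operatorname{Var}_f\psi\}$.

This supremum equals $I(f)$. Indeed, $I(f)=\sup_{\psi\in C_c^1}(E_f\psi')^2/E_f\psi^2$ (Huber, 1981, Theorem 4.2), which gives one inequality. When $I(f)<\infty$, integration by parts gives
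$$(E_f\psi')^2\le I(f)\operatorname{Var}_f\psi, \tag{5.1}$$
which gives the other.

For $v>0$, consider the laws with $E_f(\varepsilon-\mu)^2\le v$ for some $|\mu|\le1$. They form a weakly compact set, on which $I\ge1/v$ by the Cramér–Rao inequality. By Dini's theorem, $\min(J_d,1/v)\to1/v$ uniformly on this set. Every $f_B$ belongs to it once $v\ge\sigma_*^2$, and $\sigma_*^2\le5$. Passing to subsequences along which $\sigma_*^2$ converges, we get
$$v_N\le1/D_N\le\sigma_*^2+o(1).$$

Now let $\mathscr F$ be fixed and finite, with finite information. On the simplex of its mixtures, $I$ is finite, convex and lower semicontinuous, and hence continuous (Rockafellar, 1970, Theorem 10.2). Dini's theorem gives $D_N=\overline I+o(1)$, where $\overline I=\operatorname{ave}_BI(f_B)$. By (5.1) and the Cauchy–Schwarz inequality, $D_N^2\le V_N\overline I$. Thus $D_N\le1/v_N\le\overline I$. If there are $o(N/g)$ label changes, all but a vanishing fraction of the groups have a single label. This proves the assertions about $v_N$.

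*The limit law.* Let $\kappa$ denote any bound of the form $Cd^C$. It is of smaller order than every positive power of $g$. Conditioning on the errors shows that $N^{-1}\sum_i(X_i-EX)(\varepsilon_i-\overline\varepsilon)=O_p(N^{-1/2})$. Hence $\delta=\widetilde\beta-\beta=O_p(N^{-1/2})$.

Let $\widetilde a_B$ be $a(\cdot)$ at the empirical law of the true errors in $B$. The map $a$ is bounded by $\kappa$ and is $\kappa$-Lipschitz in $(b,\Gamma)$. Therefore
$$|\widehat a_B-\widetilde a_B|\le\kappa|\delta|\,g^{-1}\sum_{i\in B}|X_i|,\qquad E|\widetilde a_B-a_B|^2\le\kappa/g. \tag{5.2}$$
Taylor's formula gives $\phi(e_i)+\phi'(e_i)X_i^T\delta=\phi(\varepsilon_i)+O(\kappa|X_i|^2|\delta|^2)$. Substituting in (3.1),
$$\widehat H(\widehat\beta-\beta)=\sum_BQ_B\widehat a_B+O_p(\kappa),\qquad
Q_B=\sum_{i\in B}(W_i-EW)\{\phi(\varepsilon_i)-\overline\phi_B\}^T,$$
where $\overline\phi_B$ is the group mean of the $\phi(\varepsilon_i)$. Since $E|Q_B|^2\le\kappa g$, replacing $\widehat a_B$ by $\widetilde a_B$ changes the sum by $O_p(\kappa\sqrt{N/g})=o_p(\sqrt N)$.

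In $\widehat H/N$, replace $\widehat a_B$, $e_i$ and $\overline W_B$ by $a_B$, $\varepsilon_i$ and $EW$. By (5.2) the change is $O_p(\kappa g^{-1/2})$. What remains is an average of independent terms, with mean $D_N\operatorname{Cov}(W,X)$ and entrywise variance at most $\kappa/N$. Thus $\widehat H/(ND_N)\to\Sigma$ in probability, and
$$\sqrt N(\widehat\beta-\beta)=\{\Sigma^{-1}+o_p(1)\}\frac1{D_N\sqrt N}\sum_i(W_i-EW)\psi_i+o_p(1), \tag{5.3}$$
where $\psi_i=\widetilde a_B^T\{\phi(\varepsilon_i)-\overline\phi_B\}$ for $i\in B$.

The $\psi_i$ depend only on the errors, and $N^{-1}\sum_i\psi_i^2=V_N+o_p(1)$. Given the errors, the normalized summands in (5.3) are independent, centered and bounded by $\kappa N^{-1/2}$. Their total covariance is $v_N\Sigma+o_p(1)$. Lindeberg's theorem, applied conditionally, finishes the proof. It also shows that $\sqrt N(\widehat\beta-\beta)$ is asymptotically independent of every tight sequence of functions of the errors. $\Box$

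*Proof of Theorem 3.2(i).* With probability arbitrarily close to one, $\check\beta$ is one of a bounded number of deterministic points within $O(N^{-1/2})$ of $\beta$. Fix one of them and compute the $z_i$ with it.

For large $N$ we have $E(Y_i-\check\beta^TX_i)^2\le3$, so clipping changes the mean by at most $3/K=u/2$. Thus $|Ez_i-\theta_i|\le u$. By Hoeffding's inequality, the following holds with probability at least $1-2N^{-2}$:
$$\Big|\frac1{|J|}\sum_{i\in J}(z_i-\theta_i)\Big|\le2u\quad\text{for all intervals }J\text{ with }|J|\ge R. \tag{5.4}$$
Some extremal run has length at least $\widetilde n/S\ge R$. Hence (5.4) implies
$$\overline\mu-7.5u\le t\le\overline\mu-2.5u. \tag{5.5}$$
This leaves at most six values of $t$. By a union bound, it suffices to prove (3.3) for deterministic $\check\beta$ as above and deterministic $t$ satisfying (5.5).

For such a choice, $w_i$ depends only on earlier observations. Moreover $Ez_i-t\ge u$ at extremal indices and $Ez_i-t\le-u$ at the others. If the $R$ predecessors of $i$ are extremal, Hoeffding's inequality gives
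$$P(w_i=0)\le\sum_{r\ge1}\exp\Big\{-\frac{(A+ur)^2}{2rK^2}\Big\}\le Ce^{-cA}.$$
If the $r$ predecessors of $i$ are non-extremal and $2A/u\le r\le R$, then
$$P(w_i=1)\le\exp\{-u^2r/(8K^2)\},$$
which is at most $1/N$ for $r=R$.

Let $\iota_i$ indicate that $i$ is extremal. The non-extremal indices form at most $S+1$ intervals. Summing the two bounds gives
$$E\sum_iw_i(1-\iota_i)\le CSA,\qquad E\sum_i\iota_i(1-w_i)\le SR+C\widetilde ne^{-cA}. \tag{5.6}$$
Now write
$$\sum_i(w_i-\iota_i)(\varepsilon_i-\overline\mu)=\sum_i(w_i-\iota_i)(\varepsilon_i-\theta_i)+\sum_iw_i(1-\iota_i)(\theta_i-\overline\mu). \tag{5.7}$$
The first sum on the right is a martingale with second moment at most $E\sum_i|w_i-\iota_i|=o(\widetilde n)$. The second is $O_p(SA)=o_p(\sqrt{\widetilde n})$. Also $\sum_iw_i=\widetilde n\{1+o_p(1)\}$, and the martingale $\sum_iw_i(X_i-EX)$ is $O_p(\sqrt{\widetilde n})$. This proves (3.3).

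By Lindeberg's theorem, $\sqrt{\widetilde n}(\widetilde\varepsilon-\overline\mu)$ is asymptotically $N(0,\widetilde\sigma^2)$. It is a function of the errors, so it is asymptotically independent of $\sqrt N(\widehat\beta-\beta)$. Joint normality and (3.4) follow. $\Box$

The lower bounds of Section 3 rest on the following construction.

**Lemma 5.1.** *Let $0<\lambda\le1/(4m)$. There are $\tau\in[\lambda/3,\lambda]$ and random labels in $\mathscr F_\tau$ with these properties:*

- *any two non-extremal indices are separated by at least $m$ extremal ones;*
- *each index is non-extremal with probability at most $\lambda$;*
- *the law $P$ of the errors satisfies $\operatorname{KL}(P\,\|\,F_0^{\otimes N})\le256Nm\lambda^4$.*

*Proof.* Let $(\xi_i)_{i\in\mathbb Z}$ be the stationary binary renewal process in which each one is followed by $m$ forced zeros, after which a one occurs with probability $\lambda$ at each step. Then
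$$P(\xi_i=1\mid\xi_j,\ j<i)=\lambda\Big(1-\sum_{j=i-m}^{i-1}\xi_j\Big),\qquad\eta:=E\xi_i=\frac{\lambda}{1+\lambda m}.$$
Take $\tau=\eta/\{2(1-\eta)\}$. Use the label $F_{-1/2}$ when $\xi_i=1$ and $F_\tau$ otherwise. The first two properties are immediate.

Let $\mathcal G_s=\sigma(\varepsilon_1,\dots,\varepsilon_s)$, which is trivial for $s\le0$, and put $\widehat\xi_i=E[\xi_i\mid\mathcal G_{i-1}]$. Given $\mathcal G_{i-1}$, the error $\varepsilon_i$ has law $F_{\widehat\theta_i}$, where
$$\widehat\theta_i=-(\tau+\tfrac12)(\widehat\xi_i-\eta),\qquad|\widehat\theta_i|\le\lambda\le\tfrac14.$$

Fix $i$. For $i-m\le s<i$ put
$$U_s=\sum_{j=i-m}^s\xi_j\in\{0,1\},\qquad\Delta_s=E[U_s\mid\mathcal G_s]-E[U_s\mid\mathcal G_{s-1}].$$
Telescoping the conditional expectations, and using $\eta=\lambda(1-m\eta)$, we obtain
$$\widehat\xi_i-\eta=-\lambda\sum_{j=i-m}^{i-1}(\widehat\xi_j-\eta)-\lambda\sum_{s=i-m}^{i-1}\Delta_s. \tag{5.8}$$
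For $s\le0$ we have $\Delta_s=0$ and $\widehat\xi_s=\eta$. For $s\ge1$, the error $\varepsilon_s$ takes two values, so
$$\Delta_s=\frac{\operatorname{Cov}(U_s,\varepsilon_s\mid\mathcal G_{s-1})}{\operatorname{Var}(\varepsilon_s\mid\mathcal G_{s-1})}(\varepsilon_s-\widehat\theta_s).$$
The covariance equals $-(\tau+\frac12)\operatorname{Cov}(U_s,\xi_s\mid\mathcal G_{s-1})$, whose modulus is at most $\widehat\xi_s\le\lambda$. The variance is at least $3/16$, and $|\varepsilon_s-\widehat\theta_s|\le3/4$. Hence $|\Delta_s|\le4\lambda$.

The $\Delta_s$ are martingale differences. By (5.8), the number $x=\max_{i\le N}\|\widehat\xi_i-\eta\|_{L^2}$ satisfies $x\le x/4+4\lambda^2\sqrt m$, so $x\le8\lambda^2\sqrt m$. Finally $\operatorname{KL}(F_\theta\|F_0)\le4\theta^2$, and the chain rule bounds the divergence by $4Nx^2$. $\Box$

*Proof of Theorem 3.2(ii).* Take $\beta=0$. Apply Lemma 5.1 with $m=\lceil2\sqrt N/a\rceil$ and $\lambda=1/(4m)$. For large $N$, every resulting labeling has $S\le a\sqrt{\widetilde n}$ and $\widetilde n=N-O(\sqrt N)$. The divergence tends to zero, while $\sqrt N\tau\to\tau_0>0$ along a subsequence.

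Suppose the estimator exists. Under the class $\mathscr F_0$ with all labels equal to $F_0$, the sequence $\sqrt N\widehat\mu$ is tight and its limit laws are symmetric about $0$. Under $\mathscr F_\tau$, the variable $\sqrt N(\widehat\mu-\tau)$ is asymptotically symmetric along every sequence of the above labelings, and hence also under their mixture. By Pinsker's inequality the two data laws merge in total variation. Some probability law is then symmetric about both $0$ and $\tau_0$, which is impossible. $\Box$

We will use Le Cam's two-point argument in the following form, always with $\beta=0$. Suppose random labelings from $\mathscr F_0$ and $\mathscr F_\tau$ give error laws within total variation distance $1/10$. Suppose also that each labeling belongs to the family under study with probability at least $9/10$. The two probabilities of an error of at least $\tau/2$ sum to at least $9/10$, and labelings outside the family account for at most $2/10$. Therefore
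$$P(|\widehat\mu-\overline\mu|\ge\tau/2)\ge1/3\quad\text{for some member of the family.} \tag{5.9}$$

*Proof of Theorem 3.3. Lower bound.* Compare the constant label $F_0$ with the labels of Lemma 5.1, taking $\lambda=c\min\{(Nm)^{-1/4},m^{-1}\}$. The divergence is at most $256c^4$. With probability at least $1-2c$, the first $m$ and last $m$ indices are all extremal, and then every extremal run has length at least $m$. Also $\widetilde n\ge N-1-N/m\ge q_0N$ for large $N$. So (5.9) applies when $c$ is small. Comparing the constant labels $F_0$ and $F_{c/\sqrt N}$ gives the bound $N^{-1/2}$.

*Upper bound.* Theorem 3.1 holds along arbitrary sequences of models, so $\widehat\beta-\beta=O_p(N^{-1/2})$ uniformly. As before, we may therefore fix $\check\beta$ and a value $t$ satisfying (5.5). The number of pairs to be considered does not depend on $A$.

Let $m>N^{1/3}$. Then $S\le\widetilde n/m$ and $SR=o(\widetilde n)$. By (5.6), a large constant $A$ makes $\sum_iw_i\ge\widetilde n/2$ with probability as close to one as we wish. Equations (5.6) and (5.7) then give $\widehat\mu_1-\overline\mu=O(N^{-1/2}+m^{-1})$ with the required probability.

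Let $m\le N^{1/3}$, and note that $h\ge R$. With probability tending to one, the inequality in (5.4) holds for all middle blocks. Condition on the middle blocks, on this event. Then every wholly extremal triple is selected, and the middle block of every selected triple contains an extremal index.

A run of length $r\ge m$ has at least $r-6h\ge r/3$ indices in complete triples. So at least $cN/h$ triples are selected. Each of them has a wholly extremal outer block, since otherwise it would contain an extremal run shorter than $3h$.

Put $\mu^\circ=\overline\mu-(\check\beta-\beta)^TEX$, and write $EZ_j=\mu^\circ-y_j$ and $EZ_j'=\mu^\circ-y_j'$. Then $y_j,y_j'\in[0,2]$ and $y_jy_j'=0$. The outer block means are conditionally independent, with variances at most $2/h$. Define
$$\overline y=\operatorname{ave}\frac{y_j+y_j'}2,\qquad\zeta=\overline Z-\mu^\circ+\overline y,\qquad Q=\operatorname{ave}(Z_j-\mu^\circ)(Z_j'-\mu^\circ).$$
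Both $\zeta$ and $Q$ are centered, and
$$E\zeta^2\le C/N,\qquad EQ^2\le C\{(Nm)^{-1}+\overline y/N\}.$$
Formula (3.5) commutes with shifts, so $\widehat\mu_2-\mu^\circ=\zeta-\overline y+\{(\overline y-\zeta)^2-Q\}_+^{1/2}$. It follows that
$$|\widehat\mu_2-\mu^\circ|\le2|\zeta|+\min\{|Q|^{1/2},\ |Q|/|\overline y-\zeta|\}.$$

Put $r_N=(Nm)^{-1/4}$, so that $N^{-1}\le r_N^3$. Then $\zeta=o_p(r_N)$ and $Q=O_p(r_N^2+\overline y^{1/2}r_N^{3/2})$. If $\overline y\le r_N$, the first entry of the minimum is $O_p(r_N)$. Otherwise the second is. Since $\mu^\circ-\overline\mu=O(N^{-1/2})$, the proof is complete. $\Box$

*Proof of Lemma 4.1.* Let $\Pi(dy)=x\,dy/\{\pi(x^2+y^2)\}$. A bounded analytic function on a half-plane satisfies
$$\log|G(3+x)|\le\int\log|G(3+\mathrm iy)|\,\Pi(dy)$$
(Garnett, 1981, Chapter II, Section 4). The set $\{|y|\ge y_h\}$ has $\Pi$-measure
$$\omega=\frac2\pi\arctan\frac x{y_h}\ge\frac x{2y_h}.$$
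On this set the density of $\Pi/\omega$ is at most $2\cdot y_h/(2y^2)$. Off it, $\log|G|\le0$. Jensen's inequality and the Cauchy–Schwarz inequality give $\log|G(3+x)|\le\omega\log(2\|G\|_h)$. The last logarithm is nonpositive, so the lemma follows. $\Box$

*Proof of Theorem 4.1. Upper bound.* Constants may depend on $\alpha$. Let $\delta$ be the error of the slope fitted to the odd-numbered observations. For large $N$, with probability at least $1-\alpha/2$,
$$\delta^T\Sigma\delta\le1,\qquad|\delta^TEX|\le CN^{-1/2}\le1.$$
Condition on those observations, on this event. The $x_i$ are then independent, with variances at most $2$ and means in $[-2,\mu^\circ]$, where $\mu^\circ=\overline\mu-\delta^TEX\le2$. Since $N^{-1/2}=m^{-1/2}e^{-\Lambda/2}\le C\rho$, it suffices to bound $|\widehat\mu_3-\mu^\circ|$.

*Step 1: values $t\ge\mu^\circ$ are accepted.* We use repeatedly that
$$|s+a|\le|s+b|\qquad\text{if }\operatorname{Re}s\ge3\text{ and }-2\le a\le b. \tag{5.10}$$
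It shows that $G_h(s)=E\widehat P_h(s)/(s+\mu^\circ)^h$ belongs to $\mathscr H$. For $s=3+\mathrm iy$ with $|y|\ge y_h$, independence gives
$$E\Big|\prod_{i\in B_j}\frac{s+x_i}{s+\mu^\circ}\Big|^2\le(1+2/y^2)^h\le(2n_h)^{1/4}.$$
Hence $E\|\widehat P_h/(s+\mu^\circ)^h-G_h\|_h^2\le2n_h^{-3/4}$.

Put $\epsilon_h=8\alpha^{-1/2}n_h^{-1/4}$. Because $n_{h/2}\ge2n_h$, we have $\sum_hn_h^{-1/4}<7$ and $\sum_hn_h^{-1}\le2$. By Markov's inequality, with probability at least $1-\alpha/4$,
$$\|\widehat P_h/(s+\mu^\circ)^h-G_h\|_h<\epsilon_h\quad\text{for all }h. \tag{5.11}$$

By Chebyshev's inequality, a sub-block mean differs from its expectation by more than $4(k_h/h)^{1/2}$ with probability at most $1/4$. Apply Hoeffding's inequality to the number of such sub-blocks. Outside an event of probability at most $\sum_h2n_he^{-k_h/8}\le\alpha/4$, whenever $h\ge k_h$,
$$\begin{aligned}\operatorname{med}_{h,j}&\le\mu^\circ+4(k_h/h)^{1/2}&&\text{for all blocks},\\ \operatorname{med}_{h,j}&\ge\mu^\circ-4(k_h/h)^{1/2}&&\text{for wholly extremal blocks}.\end{aligned} \tag{5.12}$$

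Assume (5.11) and (5.12) from now on. For $t\in[\mu^\circ,2]$, the function $G_h\{(s+\mu^\circ)/(s+t)\}^h$ verifies (4.1), by (5.10). Condition (4.2) also holds. Thus $\widehat\mu_3\le\mu^\circ$.

*Step 2: accepted values cannot be much smaller.* Let $t<\mu^\circ$ be accepted. We show that $\mu^\circ-t\le C\rho$. This is trivial when $\rho$ is bounded below, so we may assume $m\ge8$.

Choose the power of two $h$ with $m/16<h\le m/8$. Then $\log(2n_h)$ is of order $\Lambda$. An extremal run of length $r\ge m$ has at least $r/2-2h\ge r/4$ even indices in complete blocks. The proportion of wholly extremal blocks is therefore at least $q=M/(2N)=e^{-\ell}/2$. For real $s\ge3$ all factors $s+Ex_i$ are positive, so
$$G_h(s)\ge q. \tag{5.13}$$

Take $G\in\mathscr H$ for which the norm in (4.1) is less than $\epsilon_h$, and put
$$\Psi(s)=\frac12\Big\{G_h(s)-G(s)\Big(\frac{s+t}{s+\mu^\circ}\Big)^h\Big\}.$$
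By (5.10) and (5.11), $\Psi\in\mathscr H$ and $\|\Psi\|_h\le\epsilon_h$.

Suppose first that
$$2\epsilon_h\le n_h^{-1/8}\qquad\text{and}\qquad16\log(4/q)\le\log n_h. \tag{5.14}$$
Lemma 4.1, with $x=16y_h\log(4/q)/\log n_h$, gives $|\Psi(3+x)|\le q/4$. On the other hand, (5.13) gives
$$2|\Psi(3+x)|\ge q-\exp\Big\{-\frac{h(\mu^\circ-t)}{5+x}\Big\}.$$
Combining the two,
$$\mu^\circ-t\le\frac{(5+x)\log(2/q)}h\le C\Big(\frac\ell m+\frac{\ell^2}{m^{1/2}\Lambda^{3/2}}\Big).$$

If (5.14) fails, then $\Lambda\le C\ell$, because $\ell\ge\log2$. In that case $\rho\ge c\min\{1,(\Lambda/m)^{1/2}\}$. Note also that $k_h\le C\Lambda$. If $h<k_h$, then $\rho$ is bounded below. If $h\ge k_h$, then (4.2) and (5.12) give $\mu^\circ-t\le8(k_h/h)^{1/2}\le C\rho$. This proves the upper bound.

*Lower bound.* Put $c_0=1/200$ and $n=\lfloor N/m\rfloor$. Suppose $\nu$ is a finitely supported signed measure on $[-1/2,0]^m$ with total mass one, and that
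$$\nu\{(0,\dots,0)\}\ge1,\qquad|\nu|([-1/2,0]^m)\le e^{c_0\ell}. \tag{5.15}$$
Write $\nu=\nu^+-\nu^-$, and let $Z\le e^{c_0\ell}$ be the mass of $\nu^+$. For $0<\tau\le1/2$ define the probability measures
$$\Pi_0=\nu^+/Z,\qquad\Pi_\tau=\{\delta_{(\tau,\dots,\tau)}+\nu^-\}/Z.$$

For $a\in\{0,\tau\}$, generate labels in $\mathscr F_a$ as follows. For each of $n$ consecutive groups of size $m$, independently draw a vector $\vartheta$ from $\Pi_a$. Then draw the labels in the group independently, mixing the two members so that the $i$th error has law $F_{\vartheta_i}$. Leftover indices receive $F_{-1/2}$.

Under either construction, each group is wholly extremal with probability at least $p_0=e^{-c_0\ell}$. Since $N/m\ge e^\ell\ge2$, we have $n\ge2N/(3m)\ge\frac23e^\ell$, and
$$M/m\le\tfrac32ne^{-\ell}\le0.8np_0.$$
By Chebyshev's inequality for the binomial law, *C4* fails with probability at most
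$$\frac{25(1-p_0)}{np_0}\le38c_0\ell e^{-(1-c_0)\ell}<\frac1{10}.$$
So (5.9) applies whenever the two error laws are within total variation distance $1/10$. We make two choices of $\nu$.

*First choice.* Take $\tau=\min\{1/2,c_0\ell/(4m)\}$ and
$$\nu=\{(1+2\tau)\delta_0-2\tau\delta_{-1/2}\}^{\otimes m}.$$
Its total variation is $(1+4\tau)^m$, so (5.15) holds. Since $F_\tau=(1+2\tau)F_0-2\tau F_{-1/2}$, the two error laws are identical. This gives the lower bound $c\min\{1,\ell/m\}$.

*Second choice.* We match moments, as in Lepski, Nemirovski and Spokoiny (1999) and Carpentier et al. (2021). Let $k=\lceil\log_2(20N/m)\rceil$, so that $\ell\le\Lambda\le k\le C\Lambda$. If $m<k$, the second term of (4.3) is at most $C\ell/m$, and the first choice suffices. Otherwise put
$$b=\frac18\Big(\frac km\Big)^{1/2},\qquad\tau=b\Big(\frac{c_0\ell}{2k}\Big)^2,\qquad t_j=-\frac b2\Big(1-\cos\frac{j\pi}k\Big),\quad0\le j\le k.$$
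Let $L_j$ be the Lagrange polynomials for the nodes $t_j$, and set $\nu=\sum_jL_j(\tau)\delta_{(t_j,\dots,t_j)}$.

This measure has total mass one, $L_0(\tau)\ge1$, and $L_j(\tau)$ has sign $(-1)^j$. Interpolating the Chebyshev polynomial $T_k$ gives
$$\sum_j|L_j(\tau)|=T_k(1+2\tau/b)\le\exp\{2k(\tau/b)^{1/2}\}=e^{c_0\ell}.$$
So (5.15) holds. Both $\Pi_0$ and $\Pi_\tau$ are carried by constant vectors with entries in $[-b,b]$, and the common entry has the same first $k$ moments under both.

The density of $F_\theta^{\otimes m}$ with respect to $F_0^{\otimes m}$ is
$$\prod_{i=1}^m(1+4\theta\varepsilon_i)=\sum_{r=0}^m(2\theta)^r\mathcal E_r,$$
where $\mathcal E_r$ is the elementary symmetric polynomial of degree $r$ in the signs $2\varepsilon_i$. Under $F_0^{\otimes m}$ its second moment is $\binom mr\le(em/r)^r$. The total variation distance for one group is therefore at most
$$\sum_{r>k}(2b)^r(em/r)^{r/2}\le\sum_{r>k}(\sqrt e/4)^r\le2^{-k}.$$
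For the whole sample it is at most $n2^{-k}\le1/20$. Thus (5.9) holds with $\tau\ge c\ell^2m^{-1/2}\Lambda^{-3/2}$. The larger of the two lower bounds is at least $c\rho$. $\Box$
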